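# One labeled source removes the hard phase of semi-supervised multitask learning on Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised classification of high-dimensional Gaussian mixtures for a continuum of related tasks. The tasks form a connected, non-compact homogeneous space, the class centers vary across it as a stationary random field, and the number of classes is arbitrary. We determine the asymptotic Bayes risk. We prove that once a large enough ball of tasks is fully labeled, a linear-time algorithm comes within $\varepsilon$ of this risk on every task, however remote. The same labels leave the Bayes risk of remote tasks unchanged, so their value there is purely computational. For two classes on a flat task space, the risk is given by a scalar variational formula. In general it also depends on the geometry of the task space.

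## 1 INTRODUCTION

A learning task can be difficult because the data carry too little information, or because that information is too costly to extract. Gaussian mixtures show both difficulties. With $K$ classes, signal-to-noise ratio (SNR) $\lambda\gtrsim\log K$ and $\alpha$ samples per dimension, the classes become statistically visible when $\alpha\lambda^2$ is of order $K\log K$. Spectral methods and message passing need $\alpha\lambda^2$ of order $K^2$ (Lesieur et al., 2016; Banks et al., 2018). The region in between is called the *hard phase*, and no polynomial-time algorithm is expected to reach the Bayes risk there.

Nguyen and Couillet (2023), extending Lelarge and Miolane (2019), studied how related tasks relieve the first difficulty. By a non-rigorous cavity argument, they derived fixed point equations for finitely many two-class tasks. They deduced that tasks linked by correlations are feasible or impossible together, and they measured how much information a labeled source passes to a target.

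We show that related tasks also remove the second difficulty. When tasks vary continuously, one labeled source lets an efficient algorithm reach the Bayes risk of all of them. The target may be so distant that its class centers are independent of those of the source.

**Contributions and related works.**

Our main contribution is Theorem 1. It gives the Bayes risk and an algorithm attaining it, for any number of classes and any stationary, mean-square continuous prior with independent coordinates. For finitely many tasks, the limiting mutual information follows from Reeves (2020) and Chen et al. (2022). We use their result, which provides no algorithm. Optimal spectral methods for a fixed number of correlated views are given by Yang et al. (2026) and Du et al. (2026), and these match the statistical threshold for particular priors. Theorem 1 needs no such coincidence of thresholds.

Secondly, we identify which solution of the fixed point equations gives the Bayes risk. For two classes on a flat task space, it is the global maximizer of an explicit potential (Theorem 2). No rule of this type works for all task spaces. We give a flat and a hyperbolic model that have the same equations for constant overlaps, although the risk is near zero in one and near chance in the other.

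The underlying phenomenon is *threshold saturation*. It was discovered for spatially coupled codes and compressed sensing (Kudekar et al., 2011, 2015; Krzakala et al., 2012; Donoho et al., 2013; Yedla et al., 2014), and it served as a proof device for low-rank estimation (Barbier et al., 2016). In those works one designs a chain of systems, couples them by linear averaging, and compares the chain with the uncoupled system. Here the coupling comes from the prior and acts through a nonlinear, nonlocal posterior mean. The overlaps are matrices, and the task space has any dimension and curvature. Our comparison argument adapts the use of compactly supported subsolutions by Weinberger (1982) and the sliding method of Berestycki and Nirenberg (1991). The new observation is that the same subsolutions bound the Bayes learner from above and an efficient learner from below.

Three other lines of work are related. Gradual domain adaptation gives upper bounds on the error along a chain of domains (Kumar et al., 2020; Saberi et al., 2024). Ziniel and Schniter (2013) apply message passing to time-varying signals. El Alaoui and Montanari (2021) prove the absence of computational gaps on amenable graphs by exact inference in bounded neighborhoods, a method whose cost here would be exponential in the dimension.

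**Notation:** $A\preceq B$ means that $B-A$ is positive semidefinite. For matrix-valued functions this order is pointwise. We write $\langle A,B\rangle=\operatorname{Tr}A^\top B$, and KL denotes relative entropy. "With high probability" refers to $D\to\infty$. All sets are Borel.

## 2 MODEL

The tasks are the points of a non-compact Riemannian manifold $\mathcal X$ on which a connected Lie group $\mathcal G$ acts transitively by isometries. Euclidean and hyperbolic spaces are examples. Such a manifold is connected and complete, and its volume $\mu$ is infinite. We fix a point $o$ and write $B(x,\rho)$ for balls.

Let $W:\mathcal X\to\mathbb R^k$ be a measurable random field whose law is invariant under $\mathcal G$. We assume that $\mathbb E\|W(o)\|^2<\infty$ and that

$$\omega(\delta):=\sup_{d(x,y)\le\delta}\big(\mathbb E\|W(x)-W(y)\|^2\big)^{1/2}\longrightarrow0\qquad(\delta\to0).$$

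Given independent copies $W_1,\dots,W_D$, let $U(x)\in\mathbb R^{D\times k}$ be the matrix with rows $D^{-1/2}W_j(x)^\top$.

The classes form a finite set $\mathcal V\subset\mathbb R^k$. A class $V$ is drawn from a law $\pi$, and we assume that $\Sigma=\mathbb E[VV^\top]$ is invertible. The choice $\mathcal V=\{\pm1\}$ gives two symmetric classes, and the canonical basis gives a general mixture of $k$ classes.

The data points belong to tasks $x_i$, which form a Poisson process of intensity $\alpha D\mu$. They are given by

$$Y_i=U(x_i)V_i+Z_i,\qquad V_i\sim\pi,\quad Z_i\sim\mathcal N(0,I_D),\tag{1}$$

with all these variables drawn independently. Each label $V_i$ is revealed independently with probability $\eta\in(0,1]$, which may be arbitrarily small. In addition, all labels are revealed in a bounded set $S$, called the *source*.

The learner knows the law of the model. It sees the tasks $x_i$, the vectors $Y_i$ and the revealed labels in a bounded *window* $\Omega$. It must classify a new point $Y_{\rm new}=U(x)V_{\rm new}+Z_{\rm new}$ from a *target* task $x$. The Bayes risk is

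$$R_D(x;\Omega,S)=\inf_{\hat V}\mathbb P(\hat V\ne V_{\rm new}).$$

We let $D\to\infty$ with $x,\Omega,S$ fixed. An algorithm runs in *linear time* if it uses $O(ND)$ real-number operations on $N$ data points. The constant may depend on the model, the accuracy, $x$ and $\Omega$.

## 3 RESULTS

The result is expressed through two Gaussian channels, neither of which involves $D$.

**Definition 3.1.** For $Q\succeq0$, the *label channel* outputs $s=QV+Q^{1/2}\xi$, with $\xi\sim\mathcal N(0,I_k)$. Its posterior mean is

$$m_Q(s)=\frac{\sum_v v\,\pi(v)\exp(v^\top s-v^\top Qv/2)}{\sum_v\pi(v)\exp(v^\top s-v^\top Qv/2)}.$$

We denote its minimal classification error by $\mathcal E(Q)$, and we set

$$F(Q)=\mathbb E\big[m_Q(s)m_Q(s)^\top\big],\qquad G(Q)=\eta\Sigma+(1-\eta)F(Q).$$

Note that $\eta\Sigma\preceq G\preceq\Sigma$.

**Definition 3.2.** A *profile* is a bounded measurable function $r$ from $\mathcal X$ to the positive semidefinite $k\times k$ matrices, with bounded support. The *field channel* with profile $r$ outputs

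$$X(E)=\int_E rW\,d\mu+\int_E r^{1/2}\,d\xi,\qquad E\subset\mathcal X,$$

where $\xi$ is an independent $\mathbb R^k$-valued white noise. Its *overlap* is $q_r(x)=\mathbb E[\hat W(x)\hat W(x)^\top]$, where $\hat W(x)=\mathbb E[W(x)\mid X]$.

The fixed point equation of the window $\Omega$ is

$$r=\mathcal T_\Omega r,\qquad \mathcal T_\Omega r:=\mathbf 1_\Omega\,\alpha G(q_r).\tag{2}$$

Lemma 5.1 shows that it has a largest solution $r_\Omega$, and that

$$Q^*(\alpha)=\lim_{\rho\to\infty}q_{r_{B(o,\rho)}}(o)\tag{3}$$

exists and is nondecreasing in $\alpha$. We call $\alpha>0$ *regular* if $Q^*$ is continuous at $\alpha$. By monotonicity, all but countably many values are regular.

**Theorem 1.** *Let $\alpha$ be regular and let $R^*=\mathcal E(Q^*(\alpha))$.*

*i) Without a source, the Bayes risk tends to $R^*$. For every $x$,*

$$\lim_{\rho\to\infty}\limsup_{D\to\infty}\big|R_D(x;B(x,\rho),\emptyset)-R^*\big|=0.$$

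*ii) A source has no statistical value for remote tasks. For every bounded $S$ and every $\varepsilon>0$, all $x$ outside a bounded set satisfy*

$$\liminf_{D\to\infty}R_D(x;\Omega,S)\ge R^*-\varepsilon\quad\text{for every window }\Omega.$$

*iii) One source makes every task tractable. For every $\varepsilon>0$ there is a ball $S$ such that, for every $x\in\mathcal X$ and every large enough ball $\Omega$ around $x$, a randomized linear-time algorithm satisfies*

$$\limsup_{D\to\infty}\mathbb P(\hat V\ne V_{\rm new})\le R^*+\varepsilon.$$

**Remark 3.1.** The source in iii) does not depend on the target. As the window grows, the source holds a vanishing fraction of all the labels.

**Remark 3.2.** The proof gives more than the risk. For remote targets, the algorithm outputs a Gaussian mixture that approximates the exact posterior law of $(V_{\rm new},Y_{\rm new})$ in relative entropy. See (12).

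To compare with Nguyen and Couillet (2023), write (2) on a finite set of tasks with counting measure, with $\mathcal V=\{\pm1\}$ and $W\sim\mathcal N(0,M)$. Then $q_r(t)=[M-M(I+\operatorname{diag}(r)M)^{-1}]_{tt}$ and $F(q)=\mathbb E\tanh(q+\sqrt q\,\xi)$, so (2) is their system.

## 4 CONSEQUENCES

The statements of this section are proved in Appendices B and C.

### 4.1 Many classes and the hard phase.

Take $K$ equally likely classes $e_a-K^{-1}\mathbf 1$, viewed as vectors in $\mathbb R^{K-1}$. Let the coordinates of $W$ be independent centered Gaussian fields with covariance $\lambda C(x,y)$, where $C(x,x)=1$. The kernel $C$ plays the role of the task-correlation matrix. Assume that $c_2=\int C(o,y)^2\,d\mu(y)$ is finite, and let $A$ be a ball such that $C\ge1/2$ on $A\times A$.

**Proposition 4.1.** *Suppose that $\lambda\ge64\log(2K)$ and*

$$\frac{128\,K\log(2K)}{\mu(A)}\le\alpha\lambda^2<\frac{K^2}{c_2}.\tag{4}$$

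*Then $\mathcal E(Q^*)\le1/(8K)$ for every $\eta$. In contrast, the iterates of $\mathcal T_\Omega$ started from $0$ have overlap $O(\eta)$ as $\eta\to0$, uniformly in $\Omega$ and in the number of iterations.*

The range (4) is nonempty for large $K$. The iterates of $\mathcal T_\Omega$ describe message passing, so without a source its error stays near the chance level $1-1/K$ when $\eta$ is small. With a source, Theorem 1 brings the error down to $1/(8K)+\varepsilon$ on every task.

**Remark 4.1.** A chain of nonzero correlations is not enough for this effect. Write (2) on $\mathbb Z$ with $C(s,t)=c^{|s-t|}$ and $\alpha\lambda^2<K^2$. For small $c$ and $\eta$, the iterates have overlap $O(\eta+c^2)$ at every task outside the source, however large the source is. Continuity of the family of tasks is what lets the solution spread.

### 4.2 Flat task spaces.

When $k=1$, let $q_\infty(r)=\lim_{\rho\to\infty}q_{r\mathbf 1_{B(o,\rho)}}(o)$ be the overlap at a constant SNR $r$.

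**Theorem 2.** *Let $\mathcal X=\mathbb R^m$ with its translations. Let $V$ be uniform on $\{\pm1\}$, let $\eta<1$, and let $\alpha$ be regular. Then $Q^*$ is the unique maximizer on $[0,\mathbb EW(o)^2]$ of*

$$\mathcal P(p)=\frac12\int_0^{\alpha G(p)}q_\infty(r)\,dr-\frac\alpha2\int_0^p u\,dG(u).$$

*The Bayes risk is $R^*=1-\Phi(\sqrt{Q^*})$, where $\Phi$ is the standard normal distribution function.*

The field is arbitrary here and may, for instance, be sparse.

### 4.3 Curved task spaces.

Return to Section 4.1 and suppose that the operator with kernel $C$ is a multiple of a projection. Put $\beta=\alpha c_2$ and write $G(qI)=g(q)I$. On every task space, the fixed point equation for an overlap $qI$ that is constant on all of $\mathcal X$ is then

$$q=\frac{\beta\lambda^2g(q)}{1+\beta\lambda g(q)}.\tag{5}$$

**Proposition 4.2.** *For every large $K$ and every $\varepsilon>0$, there are two such models with the same $\beta,\lambda,\eta$ and with regular sampling ratios, such that:*

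- *the first has $\mathcal X=\mathbb R$ and $R^*\le1/(8K)$;*
- *the second has $\mathcal X=\mathbb H^3$ and $R^*\ge1-1/K-\varepsilon$.*

Equation (5) therefore does not determine the Bayes risk, whether its solutions are selected by stability or by a potential. The passage through bounded windows in (3) is essential.

## 5 SLIDING ARGUMENT

This section is deterministic. It uses the monotonicity and continuity of Gaussian channels, which are collected in Lemma A.1.

Call a profile *$\alpha$-admissible* if $r\preceq\alpha G(q_r)$ everywhere. Such a profile describes knowledge about a bounded set of tasks that the data of those tasks can sustain on their own.

**Lemma 5.1.** *The iterates of $\mathcal T_\Omega$ started from $\alpha\Sigma\mathbf 1_\Omega$ decrease to a solution $r_\Omega$ of (2), and their overlaps converge uniformly. This solution dominates every $\alpha$-admissible profile that vanishes outside $\Omega$. The limit (3) exists and is nondecreasing in $\alpha$, and every $\alpha$-admissible profile satisfies $q_r\preceq Q^*(\alpha)$ everywhere.*

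*Proof.* The map $\mathcal T_\Omega$ is monotone and $G\preceq\Sigma$, so the iterates decrease to a pointwise limit. By dominated convergence and Lemma A.1(c), their overlaps converge uniformly to the overlap of the limit. Hence the limit solves (2).

An admissible $r$ that vanishes outside $\Omega$ satisfies $r\preceq\mathcal T_\Omega r\preceq\alpha\Sigma\mathbf 1_\Omega$. By induction it lies below every iterate. In particular, $r_\Omega$ increases with $\Omega$ and with $\alpha$. Overlaps are bounded, so $q_{r_\Omega}(x)$ converges as $\Omega$ exhausts the bounded sets. The limit does not depend on $x$, because stationarity gives $q_{r_{g\Omega}}(gx)=q_{r_\Omega}(x)$ for $g\in\mathcal G$. ∎

The next lemma is the central step. A profile that sustains itself with some margin also sustains its small translates, so it can be carried anywhere.

**Lemma 5.2.** *Let $\alpha$ be regular and $\varepsilon>0$. There are a ball $S$ centered at $o$ and a neighborhood $\mathcal U$ of the identity $e\in\mathcal G$ with the following property.*

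*Let $g_0=e,g_1,\dots,g_\ell$ satisfy $g_{n+1}\in g_n\mathcal U$, and let $\Omega$ contain every $g_nS$. Let $r_S\preceq r_0\preceq\alpha\Sigma\mathbf 1_\Omega$ and $r_{n+1}=\mathcal T_\Omega r_n$. Then*

$$q_{r_n}(g_\ell o)\succeq Q^*-\varepsilon I\quad\text{for all }n\ge\ell,$$

*and $q_{r_n}\preceq Q^*+\varepsilon I$ everywhere for all large $n$.*

*Proof.* By regularity and (3), there are $\alpha'<\alpha$, a ball $S$ centered at $o$, and an $\alpha'$-admissible profile $r$ vanishing outside $S$, such that $q_r(o)\succeq Q^*(\alpha)-\varepsilon I$.

The function $G(q_r)$ is uniformly continuous on $\mathcal X$, and $(\alpha-\alpha')G\succeq(\alpha-\alpha')\eta\Sigma\succ0$. So there is $\delta>0$ such that

$$r(y)\preceq\alpha'G(q_r(y))\preceq\alpha G(q_r(x))\quad\text{whenever }d(x,y)\le\delta.\tag{6}$$

Let $\mathcal U$ consist of the group elements that move every point of $S$ by at most $\delta$. It is a neighborhood of $e$, since $S$ has compact closure. Write $(gr)(x)=r(g^{-1}x)$. By (6), $hr\preceq\alpha G(q_r)$ for all $h\in\mathcal U$. By stationarity,

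$$ghr\preceq\alpha G(q_{gr})\qquad(g\in\mathcal G,\ h\in\mathcal U).$$

Put $g_n=g_\ell$ for $n>\ell$. We have $r_0\succeq r_S\succeq r$. If $r_n\succeq g_nr$, then

$$r_{n+1}\succeq\mathbf 1_\Omega\,\alpha G(q_{g_nr})\succeq g_{n+1}r.$$

Hence $q_{r_n}(g_\ell o)\succeq q_{g_\ell r}(g_\ell o)=q_r(o)$ for $n\ge\ell$. For the upper bound, compare $r_n$ with the decreasing iterates of Lemma 5.1. ∎

A connected group is generated by any symmetric neighborhood of the identity. Therefore every target has the form $g_\ell o$ for a chain as in the lemma.

Two facts remain to be proved. An efficient algorithm follows the iterates of $\mathcal T_\Omega$, and far from the source no learner does better than the admissible profiles.

## 6 PROOFS

### 6.1 The algorithm

Stack the data of the window as the rows of $Y=M+Z\in\mathbb R^{N\times D}$, where row $i$ of $M$ is $(U(x_i)V_i)^\top$. The algorithm is a form of approximate message passing. It accesses $Y$ through *left queries* $a\in\mathbb R^N$ and *right queries* $b\in\mathbb R^D$. A query may depend on the $x_i$, the revealed labels and the previous answers. The order of left and right queries is fixed in advance.

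The following lemma takes the place of the usual Onsager correction. It combines Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) with noise splitting (Leiner et al., 2025).

**Lemma 6.1.** *A fixed number $L$ of queries can be answered in linear time so that the answers are*

$$M^\top a+\Gamma c(a)+o_{\mathbb P}(\sqrt D)\|a\|,\qquad Mb+Hc(b)+o_{\mathbb P}(\sqrt D)\|b\|,$$

*with errors measured in Euclidean norm. Given the fields, tasks, classes and revealed labels, the entries of $\Gamma\in\mathbb R^{D\times L}$ and $H\in\mathbb R^{N\times L}$ are independent standard Gaussians. The random vectors $c(\cdot)\in\mathbb R^L$ preserve inner products between queries of the same side.*

*Proof.* Draw an independent copy $Z'$ of $Z$. With $\kappa=D^{-1/4}$, put $Y^+=Y+\kappa Z'$ and $Y^-=Y-\kappa^{-1}Z'$. The noises $Z^\pm=Y^\pm-M$ are independent, and their entries have variances $1+\kappa^{\pm2}$.

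Keep an orthonormal family on each side. Each query adds one vector to its family by Gram–Schmidt, or an arbitrary new vector if the query already lies in the span. We answer these vectors and extend linearly, so that $c(\cdot)$ is the vector of coordinates in the family.

For a new right vector $b$, let $P$ project onto the span of the current left family, and answer

$$(I-P)Y^+b+PY^-b.$$

Left vectors are treated symmetrically.

This answer reads $\langle Z^+,ab^\top\rangle$ for $a$ orthogonal to the left family, and $\langle Z^-,ab^\top\rangle$ for $a$ in that family. Consider a direction $a'b'^\top$ read earlier in the same noise matrix. Either $b'$ lies in the span of the old right family, or the matrix is $Z^+$ and $a'$ lies in the left family. In both cases $a'b'^\top$ is orthogonal to the new directions. Therefore, conditionally on the past,

$$h=\frac{(I-P)Z^+b}{\sqrt{1+\kappa^2}}+\frac{PZ^-b}{\sqrt{1+\kappa^{-2}}}$$

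is a standard Gaussian vector. The answer differs from $Mb+h$ by at most $\kappa\|h\|+\kappa^{-1}\|Ph\|$. This is $O_{\mathbb P}(D^{1/4})$, because $P$ has rank at most $L$.

The vectors $h$ and their left analogues, padded with independent Gaussian columns, form $H$ and $\Gamma$. ∎

Suppose several left queries form the columns of a matrix $A$. By polar decomposition, the Gaussian term in row $j$ of the answer is $(A^\top A)^{1/2}O^\top\Gamma_j$. Here $\Gamma_j$ is row $j$ of $\Gamma$, and $O$ is a random matrix with orthonormal columns. The same holds on the right.

The matrix $O$ ranges over a compact set of fixed dimension. A finite net then shows that the laws of large numbers used below hold uniformly in $O$, so the dependence of $O$ on the data is harmless.

**Proposition 6.2.** *Let $S\subset\Omega$, $r_0=\alpha\Sigma\mathbf 1_S$ and $r_{n+1}=\mathcal T_\Omega r_n$. For every $n$, $x$ and $\varepsilon>0$, a linear-time algorithm outputs $u\in\mathbb R^{D\times k}$ such that $u^\top u$ and $u^\top U(x)$ are within $\varepsilon$ of $q_{r_n}(x)$ with high probability. The norm of $u$ is bounded by a constant independent of $D$.*

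*Proof.* Call a profile $r$ *attainable* if, for every $\varepsilon'>0$, a fixed number of queries yields vectors $a_i\in\operatorname{conv}(\mathcal V\cup\{0\})$ with the following property. For each fixed $E\subset\Omega$, with high probability,

$$\frac1D\sum_{x_i\in E}a_iV_i^\top\quad\text{and}\quad\frac1D\sum_{x_i\in E}a_ia_i^\top\quad\text{are within }\varepsilon'\text{ of }\int_Er\,d\mu.\tag{7}$$

The profile $r_0$ is attainable, with $a_i=V_i\mathbf 1_S(x_i)$. After this initialization, we keep each source label only with probability $\eta$, using coins drawn in advance. The labeling is then uniform on $\Omega$.

Let $r$ be attainable. We first estimate the centers with overlap $q_r$, and then show that $\mathcal T_\Omega r$ is attainable. The proposition follows by induction.

**From labels to centers.** Fix points $y_1,\dots,y_T$ and $\zeta\in(0,1)$. Bounded Lipschitz functions of finitely many outputs $X(E_1),\dots,X(E_J)$, with disjoint $E_l\subset\Omega$, are dense among the square-integrable functions of the field channel. Choose such functions $f_t$ within $\zeta$ of $\hat W(y_t)$ in $L^2$. They do not depend on $D$ and can be taken piecewise linear.

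For each $l$, query the matrix with rows $D^{-1/2}a_i^\top\mathbf 1_{E_l}(x_i)$. Row $j$ of the answer has signal part

$$\frac1D\sum_{x_i\in E_l}a_iV_i^\top W_j(x_i).$$

We compare it with $\int_{E_l}rW_j\,d\mu$ in root mean square over $j$. Split $E_l$ into $J'$ pieces of diameter at most $\delta'$. In both expressions, replace $W_j$ on each piece by its value at one point of that piece. By Cauchy–Schwarz and the law of large numbers, this costs $O(\omega(\delta'))+o_{\mathbb P}(1)$. By (7), the remaining difference is $O(J'\varepsilon')$.

The Gram matrix of the queries is block diagonal, and by (7) its blocks are within $\varepsilon'$ of $\int_{E_l}r\,d\mu$. Choose $\delta'$ small, and then $\varepsilon'$ small. The rows $z_j$ of the combined answer are then as close as we wish, in root mean square, to

$$z_j^\circ=\Big(\int_{E_l}rW_j\,d\mu+\Big(\int_{E_l}r\,d\mu\Big)^{1/2}(O^\top\Gamma_j)_l\Big)_{l\le J}.$$

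For fixed $O$, the pairs $(W_j,z_j^\circ)$ are independent copies of $(W,(X(E_l))_l)$. Let $u_t$ have rows $D^{-1/2}f_t(z_j)^\top$. Its norm is bounded because $f_t$ is bounded. The uniform law of large numbers gives, with high probability,

$$u_t^\top u_t=q_r(y_t)+O(\zeta),\qquad u_t^\top U(y_t)=q_r(y_t)+O(\zeta).\tag{8}$$

The constants in (8) depend only on the model.

**From centers to labels.** Partition $\Omega$ into cells $\Omega_t\ni y_t$ of diameter at most $\delta$, where $\omega(\delta)\le\zeta$. Compute $u_t$ as in (8) and submit its columns as right queries. For $x_i\in\Omega_t$, row $i$ of the answer is, up to the negligible error of Lemma 6.1,

$$s_i=u_t^\top U(x_i)V_i+(u_t^\top u_t)^{1/2}O_t^\top H_i.$$

The root mean square of $\|U(x_i)-U(y_t)\|$ over $i$ is $O(\zeta)$ with high probability. By (8), the vectors $s_i$ are thus within $O(\sqrt\zeta)$, in root mean square, of

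$$q_r(y_t)V_i+q_r(y_t)^{1/2}O_t^\top H_i.$$

For fixed $O_t$, these are independent outputs of label channels.

Set $a_i'=V_i$ if the label is available, and $a_i'=m_{q_r(y_t)}(s_i)$ otherwise. The Jacobian of $m_Q$ is the covariance of a law on $\mathcal V$, so $m_Q$ is Lipschitz uniformly in $Q$. Moreover, $\mathbb E[m_Q(s)V^\top]=F(Q)$. Hence both sums in (7), computed with $a_i'$, equal

$$\alpha\sum_t\mu(E\cap\Omega_t)\,G(q_r(y_t))+O(\sqrt\zeta)$$

with high probability. The constant does not depend on $E$ or on the partition. As $\zeta\to0$, this expression tends to $\int_E\mathcal T_\Omega r\,d\mu$, uniformly in $E$. ∎

Combining Proposition 6.2 with Lemma 5.2 gives the following.

**Corollary 6.3.** *Let $\alpha$ be regular and $\varepsilon>0$. There is a ball $S$ such that, for every $x$ and every window containing a large enough ball around $x$, a linear-time algorithm outputs a bounded $u$ for which $u^\top u$ and $u^\top U(x)$ are within $\varepsilon$ of $Q^*$ with high probability.*

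### 6.2 Free energy

For a random vector $A$ and an independent standard Gaussian vector $\xi$, write $\mathcal K(A)=\mathrm{KL}(A+\xi\,\|\,\xi)$. We use the following published result.

**Theorem A** (Reeves, 2020; Chen et al., 2022, Theorem 1.1). *Let $\Theta\in\mathbb R^{D\times d}$ have independent, uniformly bounded rows, whose laws belong to a finite set and have converging frequencies. For $P,\Lambda\succeq0$, define*

$$\psi(P)=\lim_{D\to\infty}\tfrac1D\mathcal K(\Theta P^{1/2}),\qquad\psi^*(\Lambda)=\sup_{P\succeq0}\big\{\tfrac12\langle P,\Lambda\rangle-\psi(P)\big\}.$$

*Fix $d\times d$ matrices $A_1,\dots,A_T$, and let $\mathcal H(\Lambda)=\sum_t\operatorname{Tr}(A_t^\top\Lambda A_t\Lambda)$. Then*

$$\lim_{D\to\infty}\frac1D\mathcal K\Big(\big(D^{-1/2}\Theta A_t\Theta^\top\big)_{t\le T},\ \Theta P^{1/2}\Big)=\sup_{\Lambda\succeq0}\Big\{\tfrac12\mathcal H(\Lambda)+\tfrac12\langle P,\Lambda\rangle-\psi^*(\Lambda)\Big\}.\tag{9}$$

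Chen et al. assume that $\psi$ is $C^1$ and that the log-likelihood concentrates. For the rows above, the first property is Lemma A.1(e). The second is the standard consequence of the Efron–Stein and Gaussian Poincaré inequalities.

We perturb our model by adding fully labeled data with intensity $hD\mu$ on a set $E\subset\Omega$. Let $\mathcal F_D(S,E)$ be $1/D$ times the relative entropy between the law of all the data and its law when $U=0$.

**Lemma 6.4.** *The limit $\mathcal F(S,E)=\lim_D\mathcal F_D(S,E)$ exists. Let $\theta(\alpha)=\frac12\langle\Sigma,Q^*(\alpha)\rangle$. If $\alpha'>\alpha$ and $h=\eta(\alpha'-\alpha)/2$, then*

$$\mathcal F(\emptyset,E)-\mathcal F(\emptyset,\emptyset)\le h\,\mu(E)\,\theta(\alpha').$$

*Proof.* **Reduction to finitely many tasks.** Up to a null set, partition $\Omega$ into small cells $\Omega_t\ni y_t$, compatible with $S$ and $E$, such that $0<(\alpha+h)\mu(\Omega_t)<1$. On $\Omega_t$, let $\tilde W$ be a bounded truncation of $W(y_t)$. Given $\zeta>0$, we can arrange that $\mathbb E\|W(x)-\tilde W(x)\|^2\le\zeta^2$ on all cells. By Lemma A.1(d), replacing $W$ by $\tilde W$ changes $\mathcal F_D$ by $O(\zeta)$, uniformly in $D$.

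Condition on the numbers of points in the cells and on the revealed labels. Their law does not depend on $U$. With high probability, each cell holds at most $D$ points. Sort the original points of each cell by revealed label, with the unlabeled points last. Let $V_{tj}$ be the class of the $j$-th point in cell $t$, and put $V_{tj}=0$ if there is no such point. Let row $j$ of $\Theta$ be

$$\big(\tilde W_j(y_1),\dots,\tilde W_j(y_T),\,V_{1j},\dots,V_{Tj}\big).$$

Up to rows of pure noise, the original data are the quadratic observations in (9), with

$$\mathcal H(\Lambda)=\sum_t\langle\Lambda_t^w,\Lambda_t^v\rangle.$$

Here $\Lambda_t^w$ and $\Lambda_t^v$ are the diagonal blocks associated with $\tilde W(y_t)$ and $V_t$. The added labeled data amount to a linear observation. Its matrix converges to the block-diagonal $P$ with $w$-blocks $P_t=h\mu(E\cap\Omega_t)\Sigma$ and zero $v$-blocks.

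The frequencies of the row laws converge in probability, and the conditional relative entropy is at most a constant times the number of points. So Theorem A gives the limit of $\mathcal F_D$ for $\tilde W$. Letting $\zeta\to0$ proves that the limit exists for $W$.

**Maximizers are admissible.** Now let $S=\emptyset$. Since $\psi$ is Lipschitz, the lower semicontinuous function $\psi^*$ is finite only on a bounded set. Thus (9) has a maximizer $\Lambda$.

Put $P_0=P+\nabla\mathcal H(\Lambda)$. This matrix is positive semidefinite and block diagonal, with $w$-blocks $P_t+\Lambda_t^v$ and $v$-blocks $\Lambda_t^w$. Put also $\Lambda'=2\nabla\psi(P_0)$. Optimality of $\Lambda$ along the segment toward $\Lambda'$, together with convexity of $\psi^*$, gives

$$\tfrac12\langle P_0,\Lambda'-\Lambda\rangle\le\psi^*(\Lambda')-\psi^*(\Lambda).$$

Convexity of $\psi$ gives $\psi^*(\Lambda')=\frac12\langle P_0,\Lambda'\rangle-\psi(P_0)$. Hence $\psi^*(\Lambda)\le\frac12\langle P_0,\Lambda\rangle-\psi(P_0)$, so $P_0$ attains the supremum that defines $\psi^*(\Lambda)$. Differentiating in positive semidefinite directions yields $\Lambda\preceq2\nabla\psi(P_0)$.

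By Lemma A.1(e), the right side is an overlap matrix. The diagonal blocks of the inequality read

$$\Lambda_t^w\preceq\tilde q_t,\qquad\Lambda_t^v\preceq\alpha\mu(\Omega_t)\,G(\Lambda_t^w).$$

Here $\tilde q_t$ is the overlap of $\tilde W(y_t)$ for the profile $r$ that equals $(P_t+\Lambda_t^v)/\mu(\Omega_t)$ on $\Omega_t$. On $\Omega_t$ we therefore have

$$r\preceq h\Sigma+\alpha G(\tilde q_t)\preceq(h+\alpha)\Sigma.$$

By Lemma A.1(c), $\tilde q_t=q_r(x)+o(1)$ as $\zeta\to0$, uniformly in $t$ and $x\in\Omega_t$. Since $\alpha'G\succeq\alpha G+2h\Sigma$, the profile $r$ is $\alpha'$-admissible for small $\zeta$. Lemma 5.1 then gives $\Lambda_t^w\preceq Q^*(\alpha')+o(1)I$.

Finally, the same $\Lambda$ is a competitor in (9) when $P=0$. The two limits thus differ by at most $\frac12\langle P,\Lambda\rangle\le h\mu(E)\theta(\alpha')+o(1)$. Let $\zeta\to0$. ∎

### 6.3 Bayes risk

For $u\in\mathbb R^{D\times k}$, let $\mathsf P_u$ be the law of $(V,uV+Z)$. Let $\Pi_x$ be the conditional law of $(V_{\rm new},Y_{\rm new})$ at task $x$ given the data. Define

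$$\Delta_D(x;\Omega,S)=\mathbb E\,\mathrm{KL}(\Pi_x\,\|\,\mathsf P_0).$$

We need five properties.

1. Adding data increases $\Delta_D$. By the chain rule, the increase is the expected relative entropy between the new and the old $\Pi_x$.

2. We have $|\Delta_D(x)-\Delta_D(y)|=O(\omega(d(x,y)))$, uniformly in $D$, $\Omega$ and $S$. This follows from Lemma A.1(d), applied given the data and $V_{\rm new}$, and from Cauchy–Schwarz.

3. One more labeled point at $x$ increases $D\mathcal F_D$ by $\Delta_D(x)$. Differentiating in the Poisson intensity and using property 1 gives

$$h\int_E\Delta_D\,d\mu\le\mathcal F_D(S,E)-\mathcal F_D(S,\emptyset)\le h\int_E\Delta_D^+\,d\mu,$$

where $\Delta_D^+$ is computed with the added data.

4. Revealing labels increases the relative entropy by their mutual information with the other data. Therefore

$$0\le\mathcal F_D(S,E)-\mathcal F_D(\emptyset,E)\le C_S:=\alpha\mu(S)\log|\mathcal V|.\tag{10}$$

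5. If $u$ is computed from the data and independent randomness, then

$$\Delta_D(x)=\mathbb E\big\langle\Sigma,\ u^\top U(x)-\tfrac12u^\top u\big\rangle+\mathbb E\,\mathrm{KL}(\Pi_x\,\|\,\mathsf P_u).\tag{11}$$

Indeed, the first term is the expectation of $\log(d\mathsf P_u/d\mathsf P_0)$. For the output of Corollary 6.3, it equals $\theta(\alpha)+O(\varepsilon)$ for large $D$, because $u$ is bounded and $U(x)$ is bounded in $L^2$.

The bound (10) does not grow with the window. The information in the source must therefore be shared among an unlimited volume of tasks.

**Lemma 6.5.** *Let $\alpha$ be regular.*

*a) For bounded $S$ and $\varepsilon>0$, the set of $x$ with $\sup_\Omega\limsup_D\Delta_D(x;\Omega,S)>\theta(\alpha)+3\varepsilon$ is bounded.*

*b) $\lim_{\rho\to\infty}\liminf_D\Delta_D(o;B(o,\rho),\emptyset)\ge\theta(\alpha)$.*

*Proof.* By property 2, choose $\delta$ so that $\Delta_D$ varies by at most $\varepsilon$ over distance $\delta$.

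a) Choose $\alpha'>\alpha$ with $\theta(\alpha')\le\theta(\alpha)+\varepsilon$, and take $h$ as in Lemma 6.4. Let $y_1,\dots,y_J$ be points of the set whose balls $B(y_l,\delta)$ are disjoint. These balls have a common volume $v>0$. By property 1, one window $\Omega$ serves for all $J$ points, and we may assume that it contains $S$ and the balls.

Let $E_l$ be the union of the first $l$ balls. Properties 1–3 give

$$\mathcal F_D(S,E_l)-\mathcal F_D(S,E_{l-1})\ge hv\big(\Delta_D(y_l;\Omega,S)-\varepsilon\big).$$

The left side converges, so its limit is at least $hv(\theta(\alpha')+\varepsilon)$. Sum over $l$, and apply (10) and Lemma 6.4:

$$Jhv\big(\theta(\alpha')+\varepsilon\big)\le\mathcal F(S,E_J)-\mathcal F(S,\emptyset)\le Jhv\,\theta(\alpha')+C_S.$$

Thus $J\le C_S/(hv\varepsilon)$, and the set is bounded.

b) Take a regular $\alpha''<\alpha$ and put $h=\eta(\alpha-\alpha'')$. Let $S$ be the source given by Corollary 6.3 for $\alpha''$. Let $E$ be any ball. Take $\Omega\supset E$ large enough for the corollary to apply at every point of a finite $\delta$-net of $E$. By (11), the model with ratio $\alpha''$ satisfies

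$$\liminf_D\int_E\Delta_D(x;\Omega,S)\,d\mu\ge\mu(E)\big(\theta(\alpha'')-O(\varepsilon)\big).$$

By property 3 and (10), this integral is at most $\int_E\Delta_D^+(x;\Omega,\emptyset)\,d\mu+C_S/h$. The perturbed model without source can be obtained by discarding data from the model with ratio $\alpha$. By stationarity, the last integrand is therefore at most $\Delta_D(o;B(o,\rho),\emptyset)$, computed with ratio $\alpha$, as soon as $\rho>\operatorname{diam}\Omega$.

The limit in b) is thus at least $\theta(\alpha'')-O(\varepsilon)-C_S/(h\mu(E))$. Let $\mu(E)\to\infty$, then $\varepsilon\to0$, then $\alpha''\to\alpha$. ∎

**Proof of Theorem 1.** iii) Choose a randomized decision rule for the label channel $Q^*$ whose probabilities are Lipschitz in $s$ and whose error is at most $R^*+\varepsilon/2$. Sampling from a large power of the posterior has these properties. Apply this rule to $u^\top Y_{\rm new}$, with $u$ from Corollary 6.3.

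Given $u$ and $U$, this statistic has the form $u^\top U(x)V_{\rm new}+(u^\top u)^{1/2}\xi$. If the accuracy in the corollary is fine enough, the limiting error is at most $R^*+\varepsilon$. The required accuracy does not depend on $x$.

ii) Enlarging $S$ or $\Omega$ only lowers the risk, so we may assume that Corollary 6.3 applies with accuracy $\varepsilon$. By (11) and Lemma 6.5(a), every $x$ outside a bounded set satisfies

$$\limsup_D\mathbb E\,\mathrm{KL}(\Pi_x\,\|\,\mathsf P_u)=O(\varepsilon).\tag{12}$$

The constant does not depend on $S$, $\Omega$ or $x$. The minimal classification error under $\mathsf P_u$ is $\mathcal E(u^\top u)$. Pinsker's inequality and the continuity of $\mathcal E$ now give

$$\limsup_D\big|R_D(x;\Omega,S)-R^*\big|\le\tau(\varepsilon),\tag{13}$$

where $\tau$ depends only on the model and $\tau(\varepsilon)\to0$ as $\varepsilon\to0$. This proves ii).

i) Take $S$ and $x$ as in (13), and let $\Omega=B(x,\rho)$ with $\rho$ large. By Lemma 6.5 and stationarity,

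$$\limsup_D\big[\Delta_D(x;\Omega,S)-\Delta_D(x;\Omega,\emptyset)\big]\le4\varepsilon.$$

By property 1 and Pinsker's inequality, the risks with and without the source asymptotically differ by at most $\sqrt{2\varepsilon}$. Combine this with (13). Since $R_D(x;B(x,\rho),\emptyset)$ does not depend on $x$, and $\varepsilon$ is arbitrary, i) follows. ∎

## 7 CONCLUSION

For a continuous homogeneous family of Gaussian mixture tasks, statistical and algorithmic performance are governed by the same object: the best overlap that a bounded set of tasks can sustain. The Bayes learner finds this state without help. An efficient learner needs it to be created once, by a labeled source, and can then carry it to any task.

The theorem assumes a known prior and a positive fraction of labels, and it excludes countably many sampling ratios. It does not quantify the size of the source, or how the constant in the running time grows with the distance to the target. We have shown that a source is necessary only for message passing. Its necessity for all polynomial-time algorithms is conjectural, as is hardness for a single task.

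## A Gaussian channels

The field channel is equivalent to observing $r^{1/2}W$ in white noise. We use $\mathcal K$ also for signals in a Hilbert space observed in white noise, and we write $\|A\|_2=(\mathbb E\|A\|^2)^{1/2}$.

**Lemma A.1.**

*(a) The overlap $q_r$ is nondecreasing in $r$. The function $F$ is nondecreasing and $\mathcal E$ is nonincreasing.*

*(b) $\|q_r(x)-q_r(y)\|\le2\|W(o)\|_2\,\omega(d(x,y))$.*

*(c) Let the field $\tilde W$ be a function of $W$, and let $\tilde q_{\tilde r}$ be its overlap for a profile $\tilde r$. Then $\|q_r(x)-\tilde q_{\tilde r}(x)\|$ tends to zero with*

$$\|W(x)-\tilde W(x)\|_2+\|r^{1/2}W-\tilde r^{1/2}\tilde W\|_2,$$

*uniformly in $x$ and in the profiles. The functions $F$ and $\mathcal E$ are continuous.*

*(d) $|\mathcal K(A)-\mathcal K(A')|\le2(\|A\|_2+\|A'\|_2)\,\|A-A'\|_2$.*

*(e) For a bounded random vector $A$, the map $P\mapsto\mathcal K(P^{1/2}A)$ is convex and $C^1$ on the positive semidefinite cone. Its gradient is half the second-moment matrix of $\mathbb E[A\mid P^{1/2}A+\xi]$.*

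*Proof.* (a) If $r\preceq r'$, then $r^{1/2}=Jr'^{1/2}$ pointwise for a contraction $J$. Multiplying the second observation by $J$ and adding independent noise produces the first. The label channel is treated in the same way.

(b) Conditional expectation is a contraction in $L^2$.

(c) By Pinsker's inequality, the two joint laws of $W$ and the observation are within total variation distance $\tau=\frac12\|r^{1/2}W-\tilde r^{1/2}\tilde W\|_2$. For a function of $W$ bounded by $L$, the two minimum mean-squared errors therefore differ by at most $4L^2\tau$.

The square root of such an error is 1-Lipschitz in the estimated variable, for the $L^2$ norm. Apply this to truncations of $v^\top W(x)$ for unit vectors $v$, whose laws do not depend on $x$, and then to $v^\top\tilde W(x)$. The overlap is the second moment minus the error, which proves the claim. The same total variation bound handles $F$ and $\mathcal E$.

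(d) This is a continuity estimate of the type studied by Polyanskiy and Wu (2016). Let $\mathcal I(A)$ be the mutual information between $A$ and $A+\xi$, so that $\mathcal K(A)=\frac12\|A\|_2^2-\mathcal I(A)$.

For $s>0$, the observation $A'+\xi$ can be formed from independent noisy observations of $\sqrt{1+s}\,A$ and of $\sqrt{1+1/s}\,(A'-A)$. Hence

$$\mathcal I(A')\le\mathcal I(A)+\tfrac s2\|A\|_2^2+\tfrac12(1+1/s)\|A-A'\|_2^2.$$

Optimize over $s$, exchange $A$ and $A'$, and add the difference of the squared norms.

(e) See Payaró and Palomar (2009) and Reeves et al. (2018). ∎

## B Flat task spaces

We prove Theorem 2. Put $\lambda=\mathbb EW(o)^2$ and $\mathcal K[r]=\mathcal K(r^{1/2}W)$. For any two profiles,

$$\mathcal K[r']-\mathcal K[r]\ge\frac12\int q_r\,(r'-r)\,d\mu.\tag{14}$$

This is Lemma A.1(e) for bounded step fields and step profiles. It extends to the general case by (c) and (d).

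Let $\Omega$ be a ball centered at $o$, and let $c(p)=\frac12\int_0^pu\,dG(u)$. For a function $p:\Omega\to[0,\lambda]$, define

$$\mathcal J(p)=\mathcal K[\alpha G(p)\mathbf 1_\Omega]-\alpha\int_\Omega c(p)\,d\mu.$$

This functional has three properties.

1. *It satisfies $\mathcal J(p)\le\int_\Omega\mathcal P(p(x))\,d\mu$.* Let $r=\alpha G(p)\mathbf 1_\Omega$. For $u<u'$, (14) and monotonicity give

$$\mathcal K[r\wedge u']-\mathcal K[r\wedge u]\le\tfrac12q_\infty(u')\int(r\wedge u'-r\wedge u)\,d\mu.$$

Sum over a subdivision of $[0,\alpha]$ and let its mesh tend to zero.

2. *For constant $p$, we have $\mathcal J(p)\ge\mu(\Omega)(\mathcal P(p)-o(1))$ as $\Omega$ grows.* For constant $r$, (14) gives $\mathcal K[r\mathbf 1_\Omega]\ge\frac12\int_0^r\int_\Omega q_{u\mathbf 1_\Omega}\,d\mu\,du$. Most points of a large Euclidean ball are far from its boundary, so the mean of $q_{u\mathbf 1_\Omega}$ over $\Omega$ tends to $q_\infty(u)$.

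3. *It does not decrease under the update $p\mapsto p'=q_{\alpha G(p)\mathbf 1_\Omega}$.* This follows from (14) and from $c(p')-c(p)\le\frac12p'\,(G(p')-G(p))$, which holds for either order of $p$ and $p'$.

Fix a number $p\in[0,\lambda]$ and $\varepsilon>0$, and take $S$ from Lemma 5.2. Start the update from the function $p_0$ that equals $\lambda$ on $S$ and $p$ elsewhere in $\Omega$. Since $\mathcal K$ is nondecreasing, $\mathcal J(p_0)\ge\mathcal J(p)-\alpha\mu(S)c(\lambda)$.

The profiles $r_n=\alpha G(p_n)\mathbf 1_\Omega$ are iterates of $\mathcal T_\Omega$, and $r_0\ge r_S$. Apply Lemma 5.2 along straight lines. For large $n$, it gives $|p_n(x)-Q^*|\le\varepsilon$ whenever $x+S\subset\Omega$. Properties 1–3 then yield

$$\mu(\Omega)\,\mathcal P(p)\le\mu(\Omega)\max_{|u-Q^*|\le\varepsilon}\mathcal P(u)+o(\mu(\Omega)).$$

Let $\Omega$ grow and then let $\varepsilon\to0$. This shows that $Q^*$ maximizes $\mathcal P$.

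For uniqueness, note that $G$ is strictly increasing, and use the variable $r=\alpha G(p)\in[\alpha\eta,\alpha G(\lambda)]$. In this variable the potential has derivative $\frac12\big(q_\infty(r)-G^{-1}(r/\alpha)\big)$ almost everywhere. This derivative is strictly increasing in $\alpha$, and both endpoints of the interval increase with $\alpha$. So every maximizer at a smaller ratio is at most every maximizer at a larger ratio.

Every maximizer at $\alpha$ therefore lies between $\alpha'G(Q^*(\alpha'))$ and $\alpha''G(Q^*(\alpha''))$, for all regular $\alpha'<\alpha<\alpha''$. Both bounds tend to $\alpha G(Q^*(\alpha))$ as $\alpha',\alpha''\to\alpha$.

Finally, $\mathcal E(q)=1-\Phi(\sqrt q)$ for two symmetric classes. ∎

## C Many classes

In the model of Section 4.1 we have $\Sigma=I/K$. By permutation symmetry, $F(qI)=f(q)I$, so that $g=\eta/K+(1-\eta)f$. The standard identity

$$(K-1)f'(q)=\mathbb E\operatorname{Tr}\big[\operatorname{Cov}(V\mid s)^2\big]$$

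(Payaró and Palomar, 2009) gives $0\le f'\le1$ and $f'(0)=K^{-2}$. Also $f(0)=0$.

The map $\mathcal T_\Omega$ preserves scalar profiles, so we omit the identity matrix. Let $\mathcal C$ be the operator with kernel $C$, and let $c_x=r^{1/2}C(x,\cdot)$. Gaussian conditioning gives

$$q_r(x)=\lambda^2\big\langle c_x,(I+\lambda r^{1/2}\mathcal Cr^{1/2})^{-1}c_x\big\rangle\le\lambda^2\int C(x,y)^2\,r(y)\,d\mu(y).\tag{15}$$

### C.1 Proof of Proposition 4.1

Let $r=\frac\alpha{2K}\mathbf 1_A$ and $s=\alpha\mu(A)/(2K)$. Each coordinate of $X(A)$ has variance at most $s+s^2\lambda$. For $x\in A$, its covariance with the same coordinate of $W(x)$ is at least $s\lambda/2$. Linear estimation and the hypotheses give

$$q_r(x)\ge\frac{s\lambda^2}{4(1+s\lambda)}\ge\frac18\min(\lambda,s\lambda^2)\ge8\log(2K).$$

Distinct classes are at squared distance $2$. For $q\ge8\log(2K)$, a union bound gives

$$\mathcal E(qI)\le\frac{K-1}2e^{-q/4}\le\frac{K-1}{8K^2}.$$

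The minimum mean-squared error $(K-1)(1/K-f(q))$ is at most $2\mathcal E(qI)$. Hence $g(q)\ge f(q)\ge1/(2K)$, and $r$ is admissible. Lemma 5.1 gives $Q^*\succeq8\log(2K)I$, so $\mathcal E(Q^*)\le1/(8K)$.

For the second claim, choose $\vartheta$ with $\alpha\lambda^2c_2/K^2<\vartheta<1$. For small $q$,

$$\alpha\lambda^2c_2\,g(q)\le K\eta+\vartheta q.$$

For small $\eta$, the number $\bar q=K\eta/(1-\vartheta)$ therefore satisfies

$$\alpha\lambda^2c_2\,g(\bar q)\le\bar q.\tag{16}$$

By (15), (16) and induction, the iterates started from $0$ have overlap at most $\bar q$. ∎

For Remark 4.1, (15) and the bound $r\le\alpha/K$ give

$$q_r(t)\le\lambda^2r(t)+\frac{2c^2}{1-c^2}\,\frac{\alpha\lambda^2}K.$$

The same induction then applies separately at each task outside the source.

### C.2 Proof of Proposition 4.2

If $\mathcal C$ is a multiple of a projection, then $\mathcal C^2=c_2\mathcal C$. The equality in (15), with a constant profile on the whole space, gives the overlap $\lambda^2c_2r/(1+\lambda c_2r)$. Setting $r=\alpha g(q)$ proves (5).

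Take $\lambda\ge64\log(2K)$ and $256K\log(2K)<\beta\lambda^2<K^2/2$.

On $\mathbb R$, let $C(x,y)=\sin(\pi(x-y))/(\pi(x-y))$. This is the kernel of a projection, and $c_2=1$. We may take for $A$ an interval of length $1/2$. Proposition 4.1 gives $\mathcal E(Q^*)\le1/(8K)$.

On $\mathbb H^3$, the spherical functions are $\phi_s(t)=\sin(st)/(s\sinh t)$, and the Plancherel measure is $s^2ds/(2\pi^2)$ (Helgason, 1984). For $b>0$, let

$$C(x,y)=\frac3{b^3}\int_0^b\phi_s(d(x,y))\,s^2\,ds.$$

This is $c_2$ times the kernel of a spectral projection of the Laplacian, with $c_2=6\pi^2/b^3$. It satisfies $|C|\le\phi_0$, where $\phi_0(t)=t/\sinh t$.

Let $\mathcal A$ be the operator with kernel $C(x,y)^2$. The positive function $\phi_0(d(o,\cdot))$ is an eigenfunction of this radial kernel, with eigenvalue $\int C(o,y)^2\phi_0(d(o,y))\,d\mu(y)$. The Schur test gives

$$\|\mathcal A\|_{L^2\to L^2}\le\kappa_0:=4\pi\int_0^\infty\frac{t^3}{\sinh t}\,dt<\infty.$$

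This bound does not depend on $b$. Choose $b$ so small that $c_2>K^2\kappa_0$. Then $\alpha=\beta/c_2$ satisfies $\alpha\lambda^2\kappa_0<1$.

Take $\vartheta=3/4$ and $\bar q$ as in (16), and put $w=(r_\Omega-\alpha g(\bar q))_+$. This function is bounded and has bounded support, so it lies in $L^2$. By (15) and (16),

$$q_{r_\Omega}\le\bar q+\lambda^2\mathcal Aw.$$

Since $g$ is 1-Lipschitz, (2) gives $0\le w\le\alpha\lambda^2\mathcal Aw$. Taking $L^2$ norms shows that $w=0$ almost everywhere. Hence $Q^*\preceq\bar qI=4K\eta I$.

For small $\eta$, this yields $\mathcal E(Q^*)\ge1-1/K-\varepsilon$ throughout our range of $\beta$. Finally, choose $\beta$ outside the countable set where either model has a non-regular ratio, and apply Theorem 1. ∎
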